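# Differentiability and singular sets of value functions for uniformly elliptic control problems with discounted running maximum cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon stochastic control problems in $\mathbb R^d$ with a discounted, bounded, Lipschitz running maximum cost. The coefficients are Lipschitz, the drift is bounded and the noise is uniformly elliptic. We show that the value function is differentiable for every such cost if and only if $d=1$, or $d=2$ and the control changes the diffusion matrix only by a scalar factor. The optimal moduli of continuity of the gradient are then $r^{1/2}$ and $1/\log(1/r)$. For every other system we construct a cost whose value function is non-differentiable on a set of Hausdorff dimension at least $d-1$. Among systems whose noise has eccentricity at most $K$, the largest possible dimension is exactly $d-d/((d-1)K+1)$ in three ranges: $d=2$ and $K>1$; $d=3$ and $K<4$; $d\ge3$ and $K=1$.

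## 1. Introduction

The subject of this paper is the regularity of the value function

$$
v(x)=\inf_{u\in\mathcal U}\mathbb E\Big[\sup_{t\ge0}e^{-\lambda t}g(X^u_x(t))\Big],\qquad dX=b(X,u)\,dt+\sigma(X,u)\,dB,\quad X(0)=x\in\mathbb R^d, \tag{1.1}
$$

where $\lambda>0$ and $g$ is bounded and Lipschitz continuous.

In finite horizon, problems of this type were studied in [4, 5, 6], and the value function is Lipschitz in the state [6]. Some special cases are solved in [14]. Kröner, Picarelli and Zidani [15] treated the infinite horizon problem. They add a variable $y$ that records the running maximum, and characterize the resulting function $\vartheta(x,y)$ by a Hamilton–Jacobi–Bellman equation with mixed boundary conditions. They prove that $\vartheta$ is uniformly continuous [15, Proposition 3.1], and comment on better regularity for a large discount [15, Remark 3.2].

Without noise, one cannot go far beyond this. If $\sigma=0$, $b(x)=(-1)\vee x\wedge1$, $g=|x|\wedge1$ and $\lambda<1$, then $v(x)=|x|^\lambda$ near $0$. The natural question is how much can be gained from nondegenerate noise. For integral costs, uniform ellipticity gives a $C^2$ value function, by the Evans–Krylov theorem [7]. Differentiability is also known for semiconvex supersolutions [12], and for optimal stopping with sufficiently smooth data [10]. These results do not apply to (1.1) with Lipschitz $g$, and we know of no earlier study of its differentiability set.

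Here we add uniform ellipticity and a bounded drift to the assumptions of [15]. Then $v$ is Lipschitz for every $\lambda>0$. What holds beyond this depends on $d$ and on the *eccentricity* $K\ge1$ of the noise (Definition 2.1). We call the system *conformal* when $K=1$. This means that the control changes $\sigma\sigma^T$ only by a scalar factor, and it includes all systems controlled through the drift alone. Let $\Sigma(v)$ be the set where $v$ is not differentiable.

| Dimension | Noise | For every bounded Lipschitz $g$ | Optimality |
|---|---|---|---|
| $d=1$ | any | $Dv$ has modulus $Cr^{1/2}$ | attained by Brownian motion |
| $d=2$ | conformal | $Dv$ has modulus $C/\log(1/r)$ | attained by Brownian motion |
| $d=2$ | $K>1$ | $\dim\Sigma(v)\le 2K/(K+1)$ | attained by an explicit system |
| $d=3$ | $K<4$ | $\dim\Sigma(v)\le 6K/(2K+1)$ | attained by an explicit system |
| $d\ge3$ | conformal | $\dim\Sigma(v)\le d-1$ | attained by every such system |

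Moreover, every non-conformal system admits a cost with $\dim\Sigma(v)>d-1$. In the plane, an arbitrarily small influence of the control on the shape of the noise therefore takes the worst singular set from empty to dimension greater than one.

The exponents come from the discount. If the state is at distance $r$ from a peak of $g$, visiting the peak can raise the cost only within a time of order $r$. For a conformal planar system, no control can keep the state away from the peak for that long, except with probability of order $1/\log(1/r)$. In the remaining systems with $d\ge2$, a suitable control avoids a whole lattice of peaks with probability bounded below.

Several tools come from earlier work. The Lipschitz bound uses coupling by change of measure [3]. The summation over scales in Section 4 is modelled on Wiener's criterion. The barrier in Section 5 places truncated homogeneous supersolutions (cf. [2]) on a lattice, as Armstrong, Silvestre and Smart do in [1, Remark 3.3]; the spacing is the analogue of the critical spacing in perforated domains [9]. The passage from $W^{2,\varepsilon}$ estimates to dimension bounds follows [1]; see also [8], on second order singularities of solutions. The sharp planar $W^{2,\varepsilon}$ estimate was conjectured in [1] and proved by Nascimento and Teixeira [17], who also treat a three-dimensional regime. Lemma 6.2 is a version of their estimate, and we claim no novelty for it.

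Section 2 contains the assumptions. Section 3 proves Lipschitz continuity and two elliptic inequalities. Differentiability in low dimension is proved in Section 4. The singular examples are built in Section 5, and Section 6 gives the matching upper bounds.

## 2. Formulation of the problem

Let $B$ be a $p$-dimensional Brownian motion on a filtered probability space. Let $\mathcal U$ be the set of all progressively measurable processes with values in a compact set $U\subset\mathbb R^m$. Put $a=\sigma\sigma^T$ and $\mathcal L^u\varphi=\frac12\operatorname{Tr}(a(\cdot,u)D^2\varphi)+b(\cdot,u)\cdot D\varphi$. We use the following assumptions.

**(H1)** $b$ and $\sigma$ are continuous, and Lipschitz in $x$ with a constant $C_0$ independent of $u$.

**(H2)** $g$ is bounded and Lipschitz continuous.

**(H3)** For some $\Lambda\ge1$, we have $|b|\le\Lambda$ and $\Lambda^{-1}I\le a\le\Lambda I$ on $\mathbb R^d\times U$.

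The first two are those of [15]. The third is additional.

**Definition 2.1.** The system has *eccentricity at most $K$* if for each $x$ there is an invertible matrix $T_x$ such that, for all $u\in U$, the ratio of the largest to the smallest eigenvalue of $T_xa(x,u)T_x^T$ is at most $K$. It is *conformal* if this holds with $K=1$. Equivalently, $a(x,u)=\kappa(x,u)a(x,u_0)$ with $\kappa$ scalar and $u_0\in U$ fixed.

Every one-dimensional system is conformal. Define

$$
Z=Z^u_x=\sup_{t\ge0}e^{-\lambda t}g(X^u_x(t)),\qquad \vartheta(x,y)=\inf_{u\in\mathcal U}\mathbb E[Z^u_x\vee y].
$$

After multiplying $g$ and $y$ by a constant, we may assume that $|g|\le1$ and that $g$ is $1$-Lipschitz. Then $0\le Z\le1$. Hence $\vartheta(\cdot,y)=v$ for $y\le0$ and $\vartheta(\cdot,y)=y$ for $y\ge1$, so only $y\in[0,1]$ needs attention. For $y\le y'$,

$$
0\le\vartheta(x,y')-\vartheta(x,y)\le\sup_{u\in\mathcal U}\int_y^{y'}\mathbb P(Z^u_x<\eta)\,d\eta\le y'-y. \tag{2.1}
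$$

The dynamic programming principle [15, Theorem 3.3] states that

$$
\vartheta(x,y)=\inf_{u\in\mathcal U}\mathbb E\big[e^{-\lambda t}\vartheta(X_t,e^{\lambda t}Y_t)\big],\qquad Y_t=y\vee\max_{s\le t}e^{-\lambda s}g(X_s). \tag{2.2}
$$

We also use the standard fact that $\vartheta$ does not depend on the filtered space carrying $B$. Indeed, by $L^2$ stability of the state equation and discounting, it suffices to consider finitely valued controls that are constant on the intervals of a finite time grid. For these, the infimum is computed by backward induction in $(X,Y)$, which involves only the laws of the diffusions with constant control (cf. [16, Chapter 3]).

Open balls are denoted by $\mathbb B(x,r)$, and $\mathbb B_r=\mathbb B(0,r)$. We write $\dim$ for Hausdorff dimension. The positive constants $c,C$ never depend on the starting point, on $y$, or on the control. Itô's formula for $|X-z|^2$ shows that, for small $R$, the exit time $\tau$ from $\mathbb B(z,R)$ satisfies

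$$
\mathbb E\tau\le CR^2. \tag{2.3}
$$

## 3. Lipschitz continuity and elliptic inequalities

**Proposition 3.1.** *Under (H1)–(H3), $\vartheta$ is Lipschitz continuous for every $\lambda>0$.*

*Proof.* By (2.1), it suffices to compare $\vartheta(x,y)$ and $\vartheta(x',y)$ for $y\in[0,1]$ and $|x-x'|\le1$. Fix $u\in\mathcal U$ and put $X'=X^u_{x'}$. Let $2\beta=2C_0+C_0^2+1$, and let $\bar X$ start at $x$ and solve the state equation with the extra drift $-\beta(\bar X-X')$.

For $\delta=\bar X-X'$, Itô's formula shows that $|\delta_t|^2+\int_0^t|\delta_s|^2ds$ is a nonnegative supermartingale. Thus $\mathbb P(\sup_t|\delta_t|>s)\le|x-x'|^2/s^2$, and

$$
\mathbb E\int_0^\infty|\delta_t|^2dt\le|x-x'|^2,\qquad \mathbb E\sup_t|\delta_t|\le2|x-x'|.
$$

Let $\tau$ be the first time at which $\int_0^t|\delta_s|^2ds=1$, so that $\mathbb P(\tau<\infty)\le|x-x'|^2$. Let $X$ equal $\bar X$ until $\tau$ and continue without the extra drift. Then

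$$
dX=b(X,u)\,dt+\sigma(X,u)(dB-\zeta\,dt),\qquad \zeta=\beta1_{\{t\le\tau\}}(\sigma^Ta^{-1})(X,u)\,\delta .
$$

Since $\int_0^\infty|\zeta|^2dt$ is bounded, Girsanov's theorem gives a measure $\mathbb Q\sim\mathbb P$ under which $B-\int\zeta\,dt$ is a Brownian motion. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E\int_0^\infty|\zeta|^2dt\le C|x-x'|^2$. By Pinsker's inequality, their total variation distance is at most $C|x-x'|$. Writing $Z(X)$ for the cost along $X$, we obtain

$$
\vartheta(x,y)\le\mathbb E_{\mathbb Q}[Z(X)\vee y]\le\mathbb E[Z(X')\vee y]+\mathbb E\sup_t|\delta_t|+\mathbb P(\tau<\infty)+C|x-x'|.
$$

Take the infimum over $u$, and then exchange $x$ and $x'$. $\square$

**Lemma 3.2.** *Assume (H1)–(H3), and let $W=\vartheta(\cdot,y)$ with $y\in[0,1]$. In the viscosity sense,*

$$
\min_{u\in U}\operatorname{Tr}(a(x,u)D^2W)\le C\quad\text{in }\mathbb R^d, \tag{3.1}
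$$

$$
\min_{u\in U}\operatorname{Tr}(a(x,u)D^2W)\ge-C\quad\text{in every open set on which }g\le y. \tag{3.2}
$$

*Proof.* As usual, we may use test functions $\varphi\in C^3_b$ that touch $W$ globally. By Proposition 3.1, $|D\varphi|\le C$ at the contact point $x$.

Since $e^{\lambda t}Y_t\ge y$ and $0\le W\le1$, (2.2) gives $W(x)\ge\inf_u\mathbb EW(X_t)-\lambda t$. If $\varphi$ touches from below, Itô's formula and $t\to0$ yield $\min_u\mathcal L^u\varphi(x)\le\lambda$. This proves (3.1).

If $g\le y$ near $x$, then $Y_t=y$ outside an event of probability $o(t)$. By (2.1) and (2.2), every constant control satisfies $W(x)\le\mathbb EW(X_t)+\lambda t+o(t)$. If $\varphi$ touches from above, we get $\mathcal L^u\varphi(x)\ge-\lambda$ for all $u$. This proves (3.2). $\square$

## 4. Differentiability in dimensions one and two

Put $\omega_1(r)=r^{1/2}$ and $\omega_2(r)=1/\log(1/r)$.

**Theorem 4.1.** *Assume (H1)–(H3). Let $d=1$, or let $d=2$ and the system be conformal. Then $\vartheta(\cdot,y)\in C^1(\mathbb R^d)$ for every $y$, and*

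$$
|D_x\vartheta(x,y)-D_x\vartheta(x',y)|\le C\omega_d(|x-x'|)\qquad\text{for }0<|x-x'|\le\tfrac12 .
$$

*The modulus is optimal. If $X=x+B$ and $g=(1-|x|)_+$, then for every $\lambda>0$,*

$$
\limsup_{x\to0}\frac{|Dv(x)-Dv(0)|}{\omega_d(|x|)}>0 .
$$

The hypotheses of the theorem are in force throughout this section.

### 4.1. Hitting estimates

**Lemma 4.2.** *Let $d=2$. There are $R_0,C_1>0$ with the following property. Suppose that $0<s<R\le R_0$, $s\le\rho$ and $|x-z|\le\rho$. Then, under any control, the probability that $X$ reaches distance $R$ from $z$ before entering $\overline{\mathbb B}(z,s)$ is at most*

$$
\frac{\log(\rho/s)+C_1}{\log(R/s)} .
$$

*The same bound holds conditionally, for the process restarted at a stopping time.*

*Proof.* We may assume that $s<|x-z|<R$. Let $\varrho(\xi)=|a(z,u_0)^{-1/2}(\xi-z)|$. By conformality,

$$
\operatorname{Tr}(a(z,u)D^2\log\varrho)=0,\qquad \operatorname{Tr}(a(z,u)D^2\varrho)\ge c/\varrho\qquad\text{for all }u .
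$$

Since $a$ is Lipschitz and $b$ is bounded, $\mathcal L^u\log\varrho\le C/\varrho$ and $\mathcal L^u\varrho\ge c/\varrho-C$. For $A$ large and $R_0$ small, $f=\log\varrho-A\varrho$ therefore satisfies $\mathcal L^uf\le0$ in $0<|\xi-z|\le R_0$. In that set, $\big|f-\log|\xi-z|\big|\le C_1/2$ for some $C_1$. If $\pi$ is the probability in question, optional stopping gives $\pi\log R+(1-\pi)\log s\le\log\rho+C_1$. $\square$

**Lemma 4.3.** *Let $r$ be small, $|x-z|\le2r$ and $0<s\le2r$. Under any control,*

$$
\mathbb P(Z^u_x<g(z)-s)\le
\begin{cases}
Cr/\sqrt s,& d=1,\\[2pt]
C\,\dfrac{1+\log(2r/s)}{\log(1/r)},& d=2.
\end{cases} \tag{4.1}
$$

*Consequently,*

$$
\mathbb E(g(z)-Z^u_x)_+\le Cr\omega_d(r). \tag{4.2}
$$

*Proof.* We have $Z\ge g(X_t)-\lambda t$ for all $t$. On the event in (4.1), $X$ therefore avoids $\overline{\mathbb B}(z,s/2)$ until time $s/(2\lambda)$.

**Case 1:** $d=1$. Put $R=\sqrt s$. We may assume that $2r<R$ and $x>z$. On $(z,z+R)$, the function $f(\xi)=(\xi-z)(2R-\xi+z)$ satisfies $\mathcal L^uf\le-c$. The exit time $\theta$ from this interval thus satisfies

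$$
R^2\,\mathbb P(X_\theta=z+R)+c\,\mathbb E\theta\le f(x)\le4Rr .
$$

The probability in (4.1) is at most $\mathbb P(X_\theta=z+R)+2\lambda\mathbb E\theta/s\le Cr/\sqrt s$.

**Case 2:** $d=2$. Put $R=s^{3/4}$. By Lemma 4.2 and (2.3), the probability is at most

$$
\frac{\log(4r/s)+C_1}{\log(2s^{-1/4})}+\frac{CR^2}{s},
$$

which gives (4.1).

Finally, $Z\ge g(x)\ge g(z)-2r$, so (4.2) follows by integrating over $s\in(0,2r)$. $\square$

### 4.2. Summation over scales

Fix $J\ge16$; when $d=2$, require also that $\log((J-1)/2)\ge C_1+1$. Let $r_k=J^{-k}$. Given $x_0$ and $y_0\in[0,1]$ with $y_0\ge g(x_0)$, define

$$
\mu_k=\max_{\overline{\mathbb B}(x_0,r_k)}(g-y_0)_+\le r_k,\qquad
e_k=\max_{\overline{\mathbb B}(x_0,r_k)}\big[\vartheta(\cdot,y_0+\mu_k)-\vartheta(\cdot,y_0)\big]\le\mu_k .
$$

Estimate (4.2) gives $e_k/r_k\le C\omega_d(r_k)$. In the plane this is $C/k$, which is not summable. The next lemma recovers summability: if the cost has peaks at many scales, the state must avoid all of them.

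**Lemma 4.4.** *There are $n_0$ and $C$, independent of $(x_0,y_0)$, such that*

$$
\sum_{k\ge n}\frac{e_k}{r_k}\le C\omega_d(r_n)\qquad\text{for all }n\ge n_0 .
$$

*Proof.* For $d=1$ this follows from (2.1) and (4.2). Let $d=2$. The indices with $\mu_k\le2^{-k}r_k$ contribute at most $2^{1-n}$. Divide the other indices $k\ge n$ into the classes

$$
I_i=\{k:\ 2^{-i}<\mu_k/r_k\le2^{1-i}\},\qquad i\ge1 .
$$

It suffices to prove that

$$
\sum_{k\in I_i}\frac{e_k}{r_k}\le\frac{Ci^22^{-i}}{n}. \tag{4.3}
$$

List $I_i$ as $k_1<k_2<\cdots$, and write $\rho_j=r_{k_j}$ and $m_j=\mu_{k_j}$. Choose $z_j\in\overline{\mathbb B}(x_0,\rho_j)$ with $g(z_j)=y_0+m_j$. For the first index, (2.1) and (4.1) give

$$
\frac{e_{k_1}}{\rho_1}\le C\,\frac{m_1}{\rho_1}\,\frac{1+\log(2\rho_1/m_1)}{k_1}\le\frac{Ci2^{-i}}n .
$$

Now fix $l\ge2$, a starting point in $\overline{\mathbb B}(x_0,\rho_l)$, and a control. For $j<l$ we have $m_l\le2m_j/J\le m_j/2$. Hence $Z\ge y_0+m_l$ whenever $X$ enters $\overline{\mathbb B}(z_j,m_j/4)$ by the time $t_j=m_j/(4\lambda)$.

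Put $R_1=\rho_1^{7/8}$, and $R_j=J\rho_j$ for $j\ge2$. For $n_0$ large, $J\rho_j\le R_j\le\rho_j^{7/8}\le R_0$ and $R_{j+1}\le\rho_j$. For $j<l$, let $\tau_j$ be the exit time from $\mathbb B(x_0,R_j)$, and set $\tau_l=0$. Then $\tau_l\le\dots\le\tau_1$, and $|X_{\tau_{j+1}}-z_j|\le2\rho_j$.

Let $\Omega_j$ be the event that $X$ avoids $\overline{\mathbb B}(z_j,m_j/4)$ during $[\tau_{j+1},\tau_j]$. By Lemma 4.2,

$$
\mathbb P(\Omega_j\mid\mathcal F_{\tau_{j+1}})\le\frac{\log(8\rho_j/m_j)+C_1}{\log(4(R_j-\rho_j)/m_j)} .
$$

For $j=1$ this is at most $Ci/n$. For $j\ge2$, the denominator is at most $Ci$ and exceeds the numerator by at least $1$. The ratio is then at most $\gamma:=1-c/i$.

Since $J\ge16$, we also have $m_j>2^{-k_j}\rho_j\ge\rho_j^{5/4}$. Thus (2.3) gives

$$
\mathbb P(\tau_j>t_j)\le CR_j^2/m_j\le C\rho_j^{1/2}\le C4^{-k_j}.
$$

On $\{Z<y_0+m_l\}$, for each $j<l$, either $\Omega_j$ occurs or $\tau_j>t_j$. Consider the largest $j$ for which $\Omega_j$ fails, if there is one. Successive conditioning and the Cauchy–Schwarz inequality give

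$$
\begin{aligned}
\mathbb P(Z<y_0+m_l)&\le\mathbb P(\Omega_1\cap\dots\cap\Omega_{l-1})+\sum_{j<l}\mathbb P\big(\Omega_{j+1}\cap\dots\cap\Omega_{l-1}\cap\{\tau_j>t_j\}\big)\\
&\le\frac{Ci}{n}\gamma^{l-2}+C\sum_{j<l}\gamma^{(l-1-j)/2}\,2^{-k_j}.
\end{aligned}
$$

The last expression does not depend on the starting point or the control. Its sum over $l\ge2$ is at most $Ci^2/n+Ci2^{-n}$. By (2.1), $e_{k_l}/\rho_l$ is at most $2^{1-i}$ times this expression, and (4.3) follows. $\square$

### 4.3. Proof of Theorem 4.1

Fix $x_0$ and $y\in[0,1]$. Put $y_0=y\vee g(x_0)$, $W=\vartheta(\cdot,y_0)$, $W_k=\vartheta(\cdot,y_0+\mu_k)$ and $a_0=a(\cdot,u_0)$.

In $\mathbb B(x_0,r_k)$ we have $g\le y_0+\mu_k$. Lemma 3.2 and conformality therefore give $|\operatorname{Tr}(a_0D^2W_k)|\le C$ there, in the viscosity sense. Let $h_k$ be the classical solution of $\operatorname{Tr}(a_0D^2h_k)=0$ in this ball with boundary values $W_k$ [13, Theorem 6.13]. Testing with $h_k\pm C'(r_k^2-|x-x_0|^2)$ shows that $|W_k-h_k|\le Cr_k^2$. Consequently, for $k,n\ge n_0$,

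$$
|W-h_k|\le r_k\eta_k\ \text{ in }\mathbb B(x_0,r_k),\qquad \eta_k:=\frac{e_k}{r_k}+Cr_k,\qquad\sum_{k\ge n}\eta_k\le C\omega_d(r_n).
$$

The interior Schauder estimates [13, Theorem 6.2] give

$$
|D(h_{k+1}-h_k)|+r_k|D^2(h_{k+1}-h_k)|\le C(\eta_k+\eta_{k+1})\quad\text{in }\mathbb B(x_0,r_{k+2}).
$$

They also bound $Dh_{n_0}$ and $D^2h_{n_0}$ in $\mathbb B(x_0,r_{n_0+1})$. Hence $Dh_n(x_0)$ has a limit $\nu$, with $|Dh_n(x_0)-\nu|\le C\omega_d(r_n)$. Moreover,

$$
|D^2h_n|\le C+C\sum_{n_0\le k<n}\frac{\omega_d(r_k)}{r_k}\le C\frac{\omega_d(r_n)}{r_n}\quad\text{in }\mathbb B(x_0,r_{n+1}).
$$

For $x$ near $x_0$, choose $n$ with $r_{n+2}\le|x-x_0|<r_{n+1}$ and expand $h_n$ at $x_0$. We obtain

$$
|W(x)-W(x_0)-\nu\cdot(x-x_0)|\le C|x-x_0|\,\omega_d(|x-x_0|). \tag{4.4}
$$

If $y<g(x_0)$, then (2.1) and (4.2) give

$$
0\le W(x)-\vartheta(x,y)\le C|x-x_0|\,\omega_d(|x-x_0|).
$$

So in all cases (4.4) holds for $\vartheta(\cdot,y)$, uniformly in $x_0$ and $y$. Comparing the expansions at two points $x,x'$ on the ball $\mathbb B(x,|x-x'|)$ gives the stated modulus of continuity.

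It remains to prove optimality. Let $X=x+B$ and $g=(1-|x|)_+$. Then $v\le1=v(0)$, so $Dv(0)=0$. Let $|x|=r$ be small. Optional stopping for $|X|$ when $d=1$, and for $\log|X|$ when $d=2$, shows that $|X|$ reaches $\sqrt r$ before $r/2$ with probability at least $c\,\omega_d(r)$. By scaling, $X$ then moves less than $\sqrt r/2$ during the next $r$ units of time, with conditional probability at least $c$. On this event,

$$
Z\le\max(1-r/2,\,e^{-\lambda r})\le1-cr .
$$

Hence $v(x)\le1-cr\omega_d(r)$, and the mean value theorem completes the proof. $\square$

**Remark 4.5.** The planar result does not follow from (3.1) alone. The function $-|x_1|$ is Lipschitz and superharmonic, and is singular along a line.

## 5. Value functions with large singular sets

For $K\ge1$, set

$$
S_d(K)=d-\frac{d}{(d-1)K+1}.
$$

The following system has eccentricity at most $K$:

$$
U=\{u\in\mathbb R^d:|u|=1\},\qquad b=0,\qquad\sigma(u)=\sqrt K\,I-(\sqrt K-1)uu^T. \tag{5.1}
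$$

**Theorem 5.1.** *Assume (H1) and (H3), and let $\lambda>0$. In each case below, there is a compact set $F$ such that the value function for $g=(1-\operatorname{dist}(\cdot,F))_+$ satisfies the stated bound.*

1. *If $d\ge3$, then $\dim\Sigma(v)\ge d-1$.*
2. *If $d\ge2$ and the system is not conformal, then $\dim\Sigma(v)>d-1$.*
3. *If $d\ge2$, $K>1$ and the system is (5.1), then $\dim\Sigma(v)\ge S_d(K)$.*

We call $N>0$ *admissible at $x_*$* if there is a positive function $\psi\in C^\infty(\mathbb R^d\setminus\{0\})$, homogeneous of degree $-N$, such that

$$
\min_{u\in U}\operatorname{Tr}\big(a(x_*,u)D^2\psi(\xi)\big)<0\qquad\text{for all }\xi\ne0 .
$$

### 5.1. The construction

**Proposition 5.2.** *Assume (H1) and (H3). Let $N$ be admissible at $x_*$, or a limit of exponents admissible at $x_*$. Then there is a compact set $F$ such that, for $g=(1-\operatorname{dist}(\cdot,F))_+$,*

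$$
\dim\Sigma(v)\ge d\,\frac{N+1}{N+2}.
$$

*Proof.* Suppose first that $N$ is admissible, and put $\gamma=(N+1)/(N+2)$. By compactness of the unit sphere and homogeneity, there are a finite set $U_0\subset U$ and $\eta>0$ such that

$$
\min_{u\in U_0}\Big[\tfrac12\operatorname{Tr}(a(x,u)D^2\psi(\xi))+b(x,u)\cdot D\psi(\xi)\Big]\le0
\quad\text{for }|x-x_*|\le\eta,\ 0<|\xi|\le\eta. \tag{5.2}
$$

Let $G$ be any open ball contained in $\mathbb B(x_*,\eta)$.

**Step 1: a Cantor set.** Generation $0$ consists of one closed ball of radius $r_0$ in $G$. Given generation $n-1$, choose $r_n$ very small and put $\ell_n=r_n^\gamma$. Generation $n$ consists of the disjoint balls $\overline{\mathbb B}(z,r_n)$, $z\in\ell_n\mathbb Z^d$, that lie in a ball of generation $n-1$. Let $E$ be the limit set.

Give the first ball mass one, and divide the mass of each ball equally among its children. Each ball of generation $n-1$ has at least $c(r_{n-1}/\ell_n)^d$ children. The largest mass $M_n$ in generation $n$ therefore satisfies $M_n\le CM_{n-1}(\ell_n/r_{n-1})^d$. By choosing $r_n$ small enough, we ensure that $M_n\le r_n^{d\gamma}\log(1/r_n)$.

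A ball of radius $\rho\in[r_n,r_{n-1})$ meets at most $C(1+\rho/\ell_n)^d$ balls of generation $n$. For large $n$, its mass is thus at most

$$
CM_n+CM_{n-1}(\rho/r_{n-1})^d\le C\rho^{d\gamma}\log(1/\rho).
$$

The mass distribution principle [11, Chapter 4] gives $\dim E\ge d\gamma$.

**Step 2: a barrier.** Let $n$ be large, and write $r=r_n$, $\ell=\ell_n$ and

$$
O=\{x:\operatorname{dist}(x,\ell\mathbb Z^d)\le2r\}.
$$

Let $0\le\chi\le1$ be smooth, equal to $1$ on $\mathbb B_{1/4}$, and compactly supported in $\mathbb B_{1/2}$. Define

$$
\Psi(x)=r^N\sum_{z\in\ell\mathbb Z^d}\chi\Big(\frac{x-z}{\ell}\Big)\psi(x-z)\ge0 .
$$

The summands have disjoint supports. Within distance $\ell/4$ of the lattice we use (5.2), and elsewhere we bound the derivatives directly. This gives

$$
\min_{u\in U_0}\mathcal L^u\Psi\le C_2r^N\ell^{-N-2}=\frac{C_2}r\quad\text{in }G\setminus\ell\mathbb Z^d, \tag{5.3}
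$$

with $C_2$ independent of $n$.

On $\partial O$ we have $\Psi\ge c_0:=2^{-N}\min_{|\xi|=1}\psi$. Fix $A\ge3$ with $A^{-N}\max_{|\xi|=1}\psi\le c_0/4$. Then $\Psi\le c_0/4$ at the points at distance $Ar$ from the lattice.

**Step 3: avoiding the lattice.** Let $x_0\in E$. Choose $z\in\ell\mathbb Z^d$ with $|x_0-z|\le r$, and start the state at a point $x$ with $|x-z|=Ar$. Let $\theta$ be the first time at which it enters $O$ or leaves $G$.

We use the following control. Select a minimizer in (5.3) at the current position, keep it until the state has moved a fixed small distance, and then select again. The switching times do not accumulate, because the coefficients are bounded. By uniform continuity, the small distance can be chosen so that $\mathcal L^{u_t}\Psi(X_t)\le2C_2/r$ for $t<\theta$. After $\theta$, use any constant control.

With $T=c_0r/(8C_2)$, Itô's formula gives

$$
c_0\,\mathbb P(\theta\le T,\ X_\theta\in O)\le\Psi(x)+\frac{2C_2T}{r}\le\frac{c_0}2 .
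$$

For large $n$, the probability of leaving $G$ by time $T$ is at most $1/4$. So with probability at least $1/4$, the state remains in $G\setminus O$ throughout $[0,T]$.

Let $F\supset E$ be any compact set such that $F\setminus E$ is empty or at positive distance from $G$. On the event just described, $\operatorname{dist}(X_t,F)\ge r$ for $t\le T$, provided that $n$ is large. Hence $Z\le\max(1-r,e^{-\lambda T})$ on that event, and

$$
v(x)\le1-cr_n,\qquad |x-x_0|\le(A+1)r_n, \tag{5.4}
$$

with $c$ independent of $n$.

On the other hand, $v(x_0)=1=\max v$. If $v$ were differentiable at $x_0$, its gradient there would vanish, contradicting (5.4). Thus $E\subset\Sigma(v)$, and we may take $F=E$.

**Step 4: limits of exponents.** Let $N_j\to N$ be admissible. Choose the corresponding balls $G_j$ so that their closures are disjoint, avoid $x_*$, and converge to $x_*$. Let $E_j\subset G_j$ be the sets from Step 1. The set $F=\{x_*\}\cup\bigcup_jE_j$ is compact, and Step 3 applies to every $E_j$. $\square$

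### 5.2. Proof of Theorem 5.1

**Case 1.** Let $\psi(\xi)=|a(x_*,u_0)^{-1/2}\xi|^{-N}$. Then $\operatorname{Tr}(a(x_*,u_0)D^2\psi)$ has the sign of $N+2-d$. Every $N\in(0,d-2)$ is therefore admissible. Apply Proposition 5.2 with $N=d-2$.

**Case 2.** Choose $x_*,u_1,u_2$ such that $a(x_*,u_1)$ and $a(x_*,u_2)$ are not proportional. It suffices to find an admissible $N>d-2$. After a linear change of variables, the two matrices are $I\pm P$, where $P$ is symmetric and not a multiple of $I$.

On the unit sphere, let $q(e)=d\,(e\cdot Pe)-\operatorname{Tr}P$, and let $\bar q>0$ be the mean of $q^2$. Solve $\Delta_{\mathbb S^{d-1}}\phi=\bar q-q^2$, and extend $\phi$ to be homogeneous of degree zero. For small $t>0$, set

$$
N=d-2+\tfrac12t\bar q,\qquad f=\log|\xi|+t\phi,\qquad\psi=e^{-Nf}.
$$

Then $D^2\psi=N\psi\,(NDf\otimes Df-D^2f)$.

At a unit vector $e$, take $\tilde a=I+sP$ with $s=-tq(e)$. For small $t$, this is a convex combination of $I\pm P$. Since $D\phi(e)\perp e$, we have, uniformly in $e$,

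$$
\begin{aligned}
Df\cdot\tilde aDf&=1+s\,e\cdot Pe+O(t^2),\\
\operatorname{Tr}(\tilde aD^2f)&=d-2+t(\bar q-q^2)+s(\operatorname{Tr}P-2e\cdot Pe)+O(t^2).
\end{aligned}
$$

Therefore

$$
\frac{\operatorname{Tr}(\tilde aD^2\psi)}{N\psi}=\tfrac12t\bar q-t(\bar q-q^2)+sq+O(t^2)=-\tfrac12t\bar q+O(t^2)<0 .
$$

At each $e$, one of the matrices $I\pm P$ thus gives a negative trace, and $N$ is admissible.

**Case 3.** Here $a(u)=KI-(K-1)uu^T$. For $\psi=|\xi|^{-N}$ and $u=\xi/|\xi|$,

$$
\operatorname{Tr}(a(u)D^2\psi)=N\big(N+1-(d-1)K\big)|\xi|^{-N-2}.
$$

Every positive $N<(d-1)K-1$ is admissible. Apply Proposition 5.2 with $N=(d-1)K-1$. $\square$

**Remark 5.3.** These singularities lie where $g$ attains its maximum. If the bound $M_g$ of [15] is taken equal to $\max g$, they lie at the junction of the Dirichlet and oblique parts of the boundary.

## 6. Upper bounds for the singular set

For $d\ge2$, define

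$$
\varepsilon_d(K)=
\begin{cases}
\dfrac d{(d-1)K+1}&\text{if }d=2,\text{ or if }d=3\text{ and }K<4,\\[6pt]
K^{-d}&\text{otherwise.}
\end{cases}
$$

**Theorem 6.1.** *Assume (H1)–(H3), with $d\ge2$ and eccentricity at most $K$. Then, for every $y$,*

$$
\dim\Sigma(\vartheta(\cdot,y))\le d-\varepsilon_d(K).
$$

Let $\mathcal M_K(H)=\min\{\operatorname{Tr}(AH):I\le A\le KI\}$. In the next two lemmas, $K>1$, $\varepsilon=\varepsilon_d(K)<1$, and $w$ is a $1$-Lipschitz function on $\overline{\mathbb B}_3$ satisfying

$$
\mathcal M_K(D^2w)\le0\quad\text{in }\mathbb B_3 \tag{6.1}
$$

in the viscosity sense. For $0<t\le\frac12$, let $\mathcal C_t$ be the closed set of points $x\in\overline{\mathbb B}_1$ for which some vector $\nu$ satisfies

$$
w(\xi)\ge w(x)+\nu\cdot(\xi-x)-\frac{|\xi-x|^2}{2t}\qquad\text{for all }\xi\in\overline{\mathbb B}_2. \tag{6.2}
$$

Necessarily $|\nu|\le1$.

The first lemma is proved by integrating a Jacobian inequality over all openings, which is the method of [17]. We include the argument in the form we need.

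**Lemma 6.2.** *We have $|\mathbb B_1\setminus\mathcal C_t|\le Ct^\varepsilon$.*

*Proof.* **Step 1: a matrix inequality.** We claim that if $H\ge-I$ and $\mathcal M_K(H)\le0$, then

$$
\varepsilon\int_0^1\big(\det(I+tH)-1\big)t^{-1-\varepsilon}dt\le1. \tag{6.3}
$$

Suppose first that $\varepsilon=K^{-d}$. We have $\operatorname{Tr}H\le(K-1)d$. The arithmetic–geometric mean inequality and convexity give

$$
\det(I+tH)\le(1+(K-1)t)^d\le1+(K^d-1)t,
$$

and (6.3) follows.

In the other cases, let $k$ be the number of negative eigenvalues of $H$. If $k=0$ then $H=0$, and if $k=d$ the integrand is negative. Otherwise, let $-s\in[-1,0)$ be the mean of the negative eigenvalues. Then

$$
\det(I+tH)\le(1-st)^k\Big(1+\frac{kKst}{d-k}\Big)^{d-k}.
$$

For $k=d-1$, integration bounds the left side of (6.3) by $1-(1-s)^d\le1$. For $d=3$ and $k=1$, it gives the bound

$$
3\Big[\frac s2-\frac{K(4-K)}{4(4K-1)}s^2-\frac K{24}s^3\Big]\le3\Big[\frac s2-\frac{s^3}6\Big]\le1 .
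$$

Here we used $K<4$ and $K/(4(4K-1))\ge1/24$. This proves (6.3).

**Step 2: the area formula.** The inf-convolutions of $w$ are semiconcave, $1$-Lipschitz supersolutions on $\mathbb B_{5/2}$, and converge uniformly to $w$. The upper limit of their contact sets is contained in $\mathcal C_t$. We may therefore assume that $w$ is semiconcave. Then $Dw$ exists and is Lipschitz on $\mathcal C_t$, and (6.1) holds pointwise almost everywhere.

For $\zeta\in\mathbb B_{1-t}$, minimize $w(\xi)+|\xi-\zeta|^2/(2t)$ over $\overline{\mathbb B}_2$. A minimizer $x$ is interior, because $|x-\zeta|\le2t$. It satisfies $x+tDw(x)=\zeta$, and so belongs to $\mathcal C_t$. The area formula gives $|\mathbb B_{1-t}|\le\int_{\mathcal C_t}\det(I+tD^2w)$, whence

$$
|\mathbb B_1\setminus\mathcal C_t|\le\int_{\mathcal C_t}\big(\det(I+tD^2w)-1\big)\,dx+Ct. \tag{6.4}
$$

**Step 3: integration in $t$.** Let $\tau(x)=\sup\{t\le\frac12:x\in\mathcal C_t\}$, with $\sup\emptyset=0$. Then $x\in\mathcal C_t$ exactly when $t\le\tau(x)$. Multiply (6.4) by $\varepsilon t^{-1-\varepsilon}$, integrate over $[t_0,\frac12]$, and apply Fubini's theorem.

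A point with $\tau<t_0$ contributes $t_0^{-\varepsilon}-2^\varepsilon$ on the left and nothing on the right.

A point with $\tau\ge t_0$ contributes $\tau^{-\varepsilon}-2^\varepsilon$ on the left. At almost every such point, $D^2w\ge-I/\tau$. The function $t\mapsto\det(I+tD^2w)$ is log-concave on $[0,\tau)$ and equals $1$ at $t=0$. So $\det(I+tD^2w)-1$ changes sign at most once, from positive to negative. Its weighted integral over $[t_0,\tau]$ is therefore at most the positive part of its weighted integral over $[0,\tau]$. By (6.3) with $H=\tau D^2w$, the contribution on the right is at most $\tau^{-\varepsilon}$.

Cancelling the terms $\tau^{-\varepsilon}$, we find

$$
t_0^{-\varepsilon}\,|\mathbb B_1\setminus\mathcal C_{t_0}|\le2^\varepsilon|\mathbb B_1|+C\int_0^{1/2}t^{-\varepsilon}dt\le C. \qquad\square
$$

The second lemma is a variant of [7, Lemma 3.3].

**Lemma 6.3.** *Let $x,x'\in\mathcal C_t$, with $\rho=|x-x'|$ smaller than a constant depending only on $d$ and $K$. If $\nu$ is a slope at $x$ in (6.2), then*

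$$
|w(x')-w(x)-\nu\cdot(x'-x)|\le C\rho^2/t .
$$

*Proof.* Let $P$ and $P'$ be the paraboloids in (6.2) at $x$ and $x'$. Put $\tilde w=w-P\ge0$ and $h=\tilde w(x')$. It suffices to bound $h$, and we may assume that $h>0$.

The affine function $P'-P$ lies below $\tilde w$, equals $h$ at $x'$, and is nonpositive at $x$. Use coordinates $(\xi_1,\xi')$ centred at $x$, with the first axis along its gradient. Then $\tilde w\ge h$ on $\mathbb B_2\cap\{\xi_1\ge\rho\}$. Define

$$
\varphi=\frac h{4\rho^2}\Big[(\xi_1+\rho)^2-\frac{|\xi'|^2}{2Kd}\Big]\quad\text{on }\{|\xi_1|\le\rho,\ |\xi'|^2\le8Kd\rho^2\}.
$$

We have $\varphi\le\tilde w$ on the boundary of this cylinder, whereas $\varphi=h/4>\tilde w$ at its centre. So $w-P-\varphi$ has an interior minimum. By (6.1),

$$
0\ge\mathcal M_K(D^2\varphi-I/t)\ge\frac h{4\rho^2}-\frac{Kd}t. \qquad\square
$$

*Proof of Theorem 6.1.* Fix a point $x_*$ and $K'>K$. Change variables by $T_{x_*}$. Near $x_*$, all the diffusion matrices then have eigenvalue ratio at most $K'$. By (3.1), $\mathcal M_{K'}(D^2\vartheta(\cdot,y))\le C$ there. Subtracting a quadratic, rescaling and using Proposition 3.1, we obtain a function $w$ as in (6.1), with $K'$ in place of $K$.

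It suffices to prove that $\dim(\Sigma(w)\cap\mathbb B_{1/2})\le d-\varepsilon$, where $\varepsilon=\varepsilon_d(K')$. A countable covering and the limit $K'\downarrow K$ then give the theorem.

Fix $\delta\in(0,1)$. For large $k$, put $r_k=2^{-k}$, $t_k=r_k^{1-\delta}$ and $\rho_k=r_k^{1+\delta}$. Call a cube of the grid of side $\rho_k$ *bad* if it lies in $\mathbb B_1$ and does not meet $\mathcal C_{t_k}$. By Lemma 6.2, the number of bad cubes is at most

$$
Ct_k^\varepsilon\rho_k^{-d}=Cr_k^{-\alpha},\qquad\alpha=d(1+\delta)-\varepsilon(1-\delta).
$$

The set of points that lie within $2r_k$ of a bad cube for infinitely many $k$ thus has dimension at most $\alpha$.

Let $x_0\in\mathbb B_{1/2}$ be outside this set. For all large $k$, every point of $\mathbb B(x_0,r_k)$ is within $\sqrt d\,\rho_k$ of $\mathcal C_{t_k}$. Lemma 6.3 and the Lipschitz bound give an affine function $l_k$ with

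$$
|w-l_k|\le C(r_k^2/t_k+\rho_k)\le Cr_k^{1+\delta}\quad\text{in }\mathbb B(x_0,r_k).
$$

Then $|Dl_{k+1}-Dl_k|\le Cr_k^\delta$, and $w$ is differentiable at $x_0$. Let $\delta\to0$. $\square$

Combining Theorems 4.1, 5.1 and 6.1 gives the following statement.

**Corollary 6.4.** *Fix $\lambda>0$, and consider systems satisfying (H1) and (H3).*

1. *For a given system, $v$ is differentiable for every bounded Lipschitz cost if and only if $d=1$, or $d=2$ and the system is conformal.*
2. *For a given conformal system with $d\ge3$, the maximum of $\dim\Sigma(v)$ over bounded Lipschitz costs is $d-1$.*
3. *The maximum of $\dim\Sigma(v)$ over bounded Lipschitz costs and systems of eccentricity at most $K$ is $2K/(K+1)$ if $d=2$ and $K>1$. It is $6K/(2K+1)$ if $d=3$ and $1\le K<4$.*

## 7. Conclusions

With uniformly elliptic noise and a bounded drift, the uniform continuity proved in [15] improves to Lipschitz continuity for every discount factor. For general Lipschitz costs, it improves further to $C^1$ regularity in the state only on the line and for conformal planar systems, and in these cases we found the optimal modulus. Every other system has a value function that is non-differentiable on a set of dimension at least $d-1$.

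The exact maximal dimension is not determined here for $d=3$ with $K\ge4$, or for $d\ge4$ with $K>1$. In those ranges our results place it between $S_d(K)$ and $d-K^{-d}$.
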